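# Trace Norm Regularized Least Squares: An $O(1/k^4)$ Rate Free of Dimension and Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the trace norm regularized least squares problem of multi-task learning. Pong, Tseng, Ji and Ye showed that gradient methods solve it, or its reduced dual, at the rate $O(1/k^2)$, with a constant governed by an extreme singular value of the data matrix. We give a deterministic method whose duality gap after $k$ iterations is $O(1/k^4)$ times the optimal value, with an absolute implied constant. Each iteration needs one symmetric eigendecomposition. A certified $(1+\epsilon)$-approximate solution is thus found in $O(\epsilon^{-1/4})$ iterations, whatever the dimensions, the condition number and the regularization parameter. We also show that, for computing a $(1+\epsilon)$-approximate solution, the number of features can be reduced to the number of tasks times a squared logarithm.

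**Key words.** Trace norm regularization, multi-task learning, relative accuracy, duality gap, gradient projection, iteration complexity.

## 1 Introduction

Given $A\in\mathbb R^{p\times n}$, $B\in\mathbb R^{p\times m}$ and $\mu>0$, consider

$$\upsilon:=\min_W\ f(W),\qquad f(W):=\frac12\|AW-B\|_F^2+\mu\|W\|_*, \tag{1}$$

where $\|W\|_*$ is the sum of the singular values of $W$. In multi-task learning, the columns of $W$ are linear predictors for $m$ tasks, and the penalty encourages them to share a few features [1, 17]. Confining the columns of $W$ to the row space of $A$ does not change $\upsilon$ [17, Proposition 1]. We therefore assume that $n=r:=\operatorname{rank}(A)$.

Let $M=A^{\mathsf T}A$, let $E=M^{-1}A^{\mathsf T}B$ be the least squares solution, and let $\upsilon_0=\frac12\|AE-B\|_F^2$. Pong, Tseng, Ji and Ye [17] derived the reduced dual problem

$$-\upsilon=\min_{\Lambda^{\mathsf T}\Lambda\preceq\mu^2I}d(\Lambda),\qquad d(\Lambda):=\frac12\langle\Lambda,M^{-1}\Lambda\rangle+\langle E,\Lambda\rangle-\upsilon_0. \tag{2}$$

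They showed that $k$ accelerated gradient-projection iterations, each using one singular value decomposition (SVD), give

$$f(W)+d(\Lambda)=O\!\left(\frac{L_{\rm D}\,\mu^2\min\{r,m\}}{k^2}\right),\qquad L_{\rm D}:=\frac1{\lambda_{\min}(M)}; \tag{3}$$

see [17, (23)]. Accelerated primal methods [9, 17, 18] have error $O(L_{\rm P}\|W_*-W^{\rm init}\|_F^2/k^2)$, where $L_{\rm P}=\lambda_{\max}(M)$ and $W_*$ solves (1). Neither bound is useful when $L_{\rm P}$ and $L_{\rm D}$ are both large, which is the hard case singled out in [17].

Other guarantees also depend on the data. By strong convexity, accelerated and splitting methods need $O(\sqrt{L_{\rm P}L_{\rm D}}\log(1/\epsilon))$ iterations [7, 14]. Error bounds yield linear convergence under a regularity condition, with instance-dependent constants [22]. For equality-constrained trace norm minimization, Kümmerle, Masak and Stöger [10] prove linear convergence of reweighted least squares under a null space property; their global rate depends on the dimension. Interior-point methods [11] reach high accuracy, but solve much larger linear systems. Sketching [3] gives relative error guarantees, but needs a solver for the sketched problem. Gradient methods with relative accuracy were developed for other problem classes by Nesterov [13]. Quadratic problems over the operator-norm ball, such as (2), have also appeared in neural network training, where an $O(1/k)$ conditional gradient method is used [21].

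In this paper we improve both the exponent and the data-dependent factor in (3). With a budget of $k$ iterations, our method finds $W$ and a dual feasible $\Lambda$ with

$$f(W)+d(\Lambda)=O\!\left(\frac{\Gamma}{k^4}\right),\qquad \Gamma:=\|A(W_*-E)\|_F^2, \tag{4}$$

and the implied constant is absolute; see Theorem 1. The solution of (2) is $\Lambda_*=M(W_*-E)$, so $\Gamma=\langle\Lambda_*,M^{-1}\Lambda_*\rangle$. Also $\upsilon=\upsilon_0+\Gamma/2+\mu\|W_*\|_*$. Hence

$$\Gamma\le\min\left\{L_{\rm D}\mu^2\min\{r,m\},\ \ L_{\rm P}\|W_*-E\|_F^2,\ \ 2\upsilon\right\}. \tag{5}$$

By the last bound, relative accuracy $\epsilon$ takes $O(\epsilon^{-1/4})$ iterations on every instance, including the hard case. The gain over the earlier factors is unbounded. For example, $A=\operatorname{Diag}(a,1,1/a)$ with $a\ge1$, $B=\operatorname{Diag}(0,2,0)$ and $\mu=1$ give $\Gamma=1$ and $L_{\rm P}=L_{\rm D}=a^2$. We know of no earlier method for (1) that attains relative accuracy $\epsilon$ with a number of matrix decompositions depending on $\epsilon$ alone.

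Section 2 bounds the solution of the reduced primal problem of [17] by two explicit matrices, one of which is our starting point. Section 3 shows that a quadratic model captures a fixed fraction of the error at every feasible point. It then relaxes the model so that its curvature is bounded independently of the data. Section 4 gives the method, and Section 5 lowers its cost when $m\ll r$.

We write $\langle Y,Z\rangle=\operatorname{tr}(Y^{\mathsf T}Z)$ and, for $X\succeq0$, $\|Z\|_X^2=\langle Z,XZ\rangle$. A *contraction* is a matrix whose singular values are at most 1. The projection of a symmetric $Z$ onto the positive semidefinite cone is $[Z]_+$. Unindexed sums run over all $1\le i,j\le r$. Arithmetic is exact and, as in [17], an SVD or symmetric eigendecomposition of order $r$ counts as $O(r^3)$ flops.

## 2 A reduced primal problem and a closed-form starting point

Let $C=\mu M^{-1}$, which is $\mu$ times the matrix so denoted in [17]. Define

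$$F(W)=\|W-E\|_{C^{-1}}^2+2\|W\|_*,\qquad G(V)=2\langle E,V\rangle-\|V\|_C^2.$$

Then

$$f(W)=\upsilon_0+\frac\mu2F(W),\qquad f(W)+d(-\mu V)=\frac\mu2\big(F(W)-G(V)\big), \tag{6}$$

and $-\mu V$ is feasible for (2) exactly when $V$ is a contraction. Put $F_*=F(W_*)$ and $\gamma=\Gamma/\mu\le F_*$.

Up to scaling and an additive constant, the reduced primal function of [17, Section 5.2] is

$$h(Q)=\operatorname{tr}Q+\phi(C+Q)\quad(Q\succeq0),\qquad\text{where }\ \phi(X)=\langle E,X^{-1}E\rangle.$$

We write $\Delta(Q)=h(Q)-F_*$ and associate with each $Q\succeq0$ the matrices

$$X=C+Q,\qquad U=X^{-1}E,\qquad S=UU^{\mathsf T}.$$

If $Y$ is symmetric and $X+Y\succ0$, then substituting $E=(X+Y)U-YU$ gives

$$\phi(X+Y)=\phi(X)-\langle S,Y\rangle+\|YU\|^2_{(X+Y)^{-1}}. \tag{7}$$

Let $U_*=C^{-1}(E-W_*)$ and $Q_*=(W_*W_*^{\mathsf T})^{1/2}$, so that $\gamma=\|U_*\|_C^2$. By optimality, $U_*$ is a subgradient of the trace norm at $W_*$. Thus, if $W_*=P_1\Sigma_1P_2^{\mathsf T}$ is a compact SVD, then $U_*=P_1P_2^{\mathsf T}+\Xi$ for a contraction $\Xi$ with $P_1^{\mathsf T}\Xi=0$ and $\Xi P_2=0$ [20]. It follows that $U_*$ is a contraction and

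$$W_*=Q_*U_*=U_*(W_*^{\mathsf T}W_*)^{1/2},\qquad (I-U_*U_*^{\mathsf T})Q_*=0,\qquad E=(C+Q_*)U_*. \tag{8}$$

**Lemma 1.** *For every $Q\succeq0$ and every contraction $V\in\mathbb R^{r\times m}$,*

$$h(Q)-G(V)=\langle Q,I-VV^{\mathsf T}\rangle+\|U-V\|_X^2, \tag{9}$$

$$G(V)\le F_*\le F(QU)\le h(Q),\qquad \|U\|_C^2\le2\gamma+2\Delta(Q). \tag{10}$$

*Moreover, $h(Q_*)=G(U_*)=F_*$.*

*Proof.* Expanding the square gives (9). By (8), $h(Q_*)=2\operatorname{tr}Q_*+\gamma=F_*$. Now (9) at $Q_*$ gives $G(V)\le F_*$, with equality for $V=U_*$.

Since $E-QU=CU$ and $2\|QU\|_*\le\|Q^{1/2}\|_F^2+\|Q^{1/2}U\|_F^2$, we have $F(QU)\le\operatorname{tr}Q+\|U\|_X^2=h(Q)$. Finally, (9) with $V=U_*$ gives $\|U-U_*\|_C^2\le\Delta(Q)$, which implies the last inequality in (10). □

When $Q_*$ is nonsingular, it equals $(EE^{\mathsf T})^{1/2}-C$ [17, Proposition 3]. The next result extends this formula to a two-sided bound for all data.

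**Proposition 1.** *Let $Q_0=(EE^{\mathsf T}+C^2)^{1/2}-C$. Then*

$$(EE^{\mathsf T})^{1/2}-C\preceq Q_*\preceq Q_0\qquad\text{and}\qquad\Delta(Q_0)\le\gamma/2.$$

*Proof.* Let $X_*=C+Q_*$, $X_0=C+Q_0$ and $S_*=U_*U_*^{\mathsf T}$. By (8), $X_*(I-S_*)X_*=C(I-S_*)C$ and $X_*S_*X_*=EE^{\mathsf T}$. Hence

$$X_*^2=EE^{\mathsf T}+C(I-S_*)C=X_0^2-CS_*C.$$

Since $0\preceq S_*\preceq I$, operator monotonicity of the square root gives the two-sided bound. In particular, $Q_0\succeq0$ and $\phi(X_0)\le\phi(X_*)$. Expanding $\|X_0-X_*\|^2_{X_*^{-1}}\ge0$ and using $X_*\succeq C$, we get

$$2\operatorname{tr}X_0\le\operatorname{tr}X_*+\operatorname{tr}(X_*^{-1}X_0^2)=2\operatorname{tr}X_*+\|CU_*\|^2_{X_*^{-1}}\le2\operatorname{tr}X_*+\gamma.$$

Thus $h(Q_0)\le h(Q_*)+\gamma/2$. □

In Sections 3 and 4 we assume that $m\le r$. If $m>r$, write $E=E'\Omega^{\mathsf T}$, where $\Omega\in\mathbb R^{m\times r}$ has orthonormal columns, and solve the problem with data $(C,E')$. Right multiplication by $\Omega^{\mathsf T}$ preserves contractions and the values of $F$ and $G$. It therefore carries optimal pairs to optimal pairs and preserves $\gamma$. This reduction costs $O(mr^2)$ flops.

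## 3 Quadratic models of the reduced problem

Fix $Q\succeq0$ and let $N=I+S$. Compute the eigendecomposition $N^{1/2}XN^{1/2}=\Omega\Sigma^2\Omega^{\mathsf T}$, where $\Sigma=\operatorname{Diag}(\sigma_1,\dots,\sigma_r)\succ0$, and set $T=N^{-1/2}\Omega\Sigma^{1/2}$. Then

$$X=T\Sigma T^{\mathsf T},\qquad T^{\mathsf T}NT=\Sigma. \tag{11}$$

This is the scaling of Nesterov and Todd [15], applied to the pair $(X,N)$. Define

$$\bar Q=T^{-1}QT^{-\mathsf T},\qquad\Phi=T^{\mathsf T}(I-S)T,\qquad\ell_{ij}=\frac12\left(\frac{\sigma_i}{\sigma_j}+\frac{\sigma_j}{\sigma_i}\right)\ge1.$$

For symmetric $D$, write $\widetilde D=TDT^{\mathsf T}$. By (11),

$$\operatorname{tr}(\widetilde DX^{-1}\widetilde DN)=\sum\ell_{ij}D_{ij}^2,\qquad\left[T^{\mathsf T}\big(X^{-1}\widetilde DN+N\widetilde DX^{-1}\big)T\right]_{ij}=2\ell_{ij}D_{ij}. \tag{12}$$

Our model of $h(Q+\widetilde D)-h(Q)$, and its feasible set, are

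$$q(D)=\langle\Phi,D\rangle+3\sum\ell_{ij}D_{ij}^2,\qquad\mathcal D=\{D\mid D\succeq-\bar Q/2\}.$$

If a differentiable function attains its minimum over $\mathcal D$ at $D$, then its gradient $Z$ there satisfies

$$Z\succeq0,\qquad\langle Z,D\rangle=-\tfrac12\langle Z,\bar Q\rangle. \tag{13}$$

### 3.1 A duality gap bound

For $Z\succeq0$, let

$$\rho(Z)=\frac12\langle Z,\bar Q\rangle+\sum\frac{(Z_{ij}-\Phi_{ij})^2}{12\ell_{ij}}.$$

This is the negated Lagrangian dual function of the model. We show that any $Z\succeq0$ yields a feasible point of (2), losing only a constant factor.

**Proposition 2.** *From any $Z\succeq0$ one can compute, in $O(r^3)$ flops, a contraction $V$ with $h(Q)-G(V)\le14\rho(Z)$.*

*Proof.* Let

$$D_{ij}=\frac{Z_{ij}-\Phi_{ij}}{2\ell_{ij}},\qquad R=X^{-1}\widetilde D,\qquad Y=T^{-\mathsf T}ZT^{-1}\succeq0.$$

Define $\alpha,\beta\ge0$ by $\alpha^2=\langle Y,Q\rangle$ and $\beta^2=\operatorname{tr}(R^{\mathsf T}XRN)$. By (12),

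$$\rho(Z)=\frac{\alpha^2}2+\frac{\beta^2}3,\qquad Y=I-S+R(I+S)+(I+S)R^{\mathsf T}.$$

The second identity can be rearranged as

$$(I-R)S(I-R)^{\mathsf T}+Y+RR^{\mathsf T}=(I+R)(I+R)^{\mathsf T}+RSR^{\mathsf T}.$$

Two matrices of the same size whose rows have the same Gram matrix differ by an orthogonal right factor. Hence

$$\begin{bmatrix}(I-R)U&Y^{1/2}&R\end{bmatrix}=\begin{bmatrix}I+R&RU&0\end{bmatrix}\Omega'$$

for an orthogonal $\Omega'$ of order $m+2r$. Finding $\Omega'$ is an orthogonal Procrustes problem, solved by one SVD [8].

Let $[V\ \ V']$ consist of the first $r$ rows of $\Omega'$, where $V$ has $m$ columns. Then $VV^{\mathsf T}+V'V'^{\mathsf T}=I$, so $V$ is a contraction. The last display gives

$$\begin{bmatrix}V-U&V'\end{bmatrix}=\begin{bmatrix}0&Y^{1/2}&0\end{bmatrix}+R\begin{bmatrix}-U&0&I\end{bmatrix}-R\begin{bmatrix}I&U&0\end{bmatrix}\Omega'.$$

Apply the seminorm $[Y_1\ \ Y_2]\mapsto(\|Y_1\|_X^2+\|Y_2\|_Q^2)^{1/2}$, where $Y_1$ has $m$ columns. By (9), the left side has seminorm $(h(Q)-G(V))^{1/2}$. The first term on the right has seminorm $\alpha$. The seminorm is dominated by $\|\cdot\|_X$, and each of the other two terms has $\|\cdot\|_X$-norm $\beta$, because $I+UU^{\mathsf T}=N$. By the triangle and Cauchy–Schwarz inequalities,

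$$h(Q)-G(V)\le(\alpha+2\beta)^2\le(2+12)\left(\frac{\alpha^2}2+\frac{\beta^2}3\right).\qquad\square$$

**Lemma 2.** *Let $D^\circ$ minimize $q$ over $\mathcal D$, and let $\delta=-q(D^\circ)$. Then $\Delta(Q)\le14\delta$ and $\|D^\circ\|_F^2\le\delta/3$.*

*Proof.* The gradient $Z_{ij}=\Phi_{ij}+6\ell_{ij}D^\circ_{ij}$ satisfies (13). Therefore

$$\delta=\frac12\langle Z,\bar Q\rangle+3\sum\ell_{ij}(D^\circ_{ij})^2=\rho(Z).$$

The first claim follows from Proposition 2 and (10). The second follows from $\ell_{ij}\ge1$ and $\langle Z,\bar Q\rangle\ge0$. □

For $D\in\mathcal D$ we have $X+\widetilde D\succeq X/2$, so (7) and (12) give $h(Q+\widetilde D)\le h(Q)+q(D)$. Minimizing the model exactly would therefore multiply $\Delta$ by at most $13/14$. However, this is a positive semidefinite Procrustes problem, for which the speed of gradient methods again depends on conditioning [6]. Here the weights $\ell_{ij}$ can be arbitrarily large.

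### 3.2 A relaxed model

We add a second variable, which is cheap in exactly those entries where $\ell_{ij}$ is large. Fix $0<\eta\le1/6$ and let

$$\Theta=T^{-1}CT,\qquad\Psi_{ij}=\frac{\sigma_i\Theta_{ij}+\sigma_j\Theta_{ji}}{\sigma_i^2+\sigma_j^2}.$$

For symmetric $H$ and $J$, define

$$q_\eta(H,J)=q(H)+\langle\Psi,J\rangle+\frac3{4\eta}\sum\frac{J_{ij}^2}{\ell_{ij}}.$$

We require only that $H+J\in\mathcal D$, so $Q+\widetilde H$ may be indefinite. To restore feasibility, set

$$\hat K_{ij}=\frac{\sigma_iJ_{ij}}{\sigma_i^2+\sigma_j^2},\qquad K=T^{-\mathsf T}\hat KT^{\mathsf T},\qquad P=\frac1\eta K^{\mathsf T}XK,$$

$$Q^+=Q+\widetilde H+CK+K^{\mathsf T}C+3P. \tag{14}$$

**Proposition 3.** *If $H+J\in\mathcal D$, then $Q^+\succeq0$ and*

$$(1-2\eta)\Delta(Q^+)\le\Delta(Q)+q_\eta(H,J)+2\eta\gamma. \tag{15}$$

*Proof.* By (11), $XK=T\Sigma\hat KT^{\mathsf T}$ and $\operatorname{tr}(K^{\mathsf T}XKN)=\sum\sigma_i\sigma_j\hat K_{ij}^2$. Also $\langle C,K\rangle=\langle\Theta,\hat K\rangle$. Symmetrizing in $i$ and $j$ gives

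$$XK+K^{\mathsf T}X=\widetilde J,\qquad2\langle C,K\rangle=\langle\Psi,J\rangle,\qquad\langle N,P\rangle=\frac1{4\eta}\sum\frac{J_{ij}^2}{\ell_{ij}}. \tag{16}$$

For $0\preceq Y\preceq X$, expanding $(\eta I\mp K)^{\mathsf T}Y(\eta I\mp K)\succeq0$ yields

$$\pm(YK+K^{\mathsf T}Y)\preceq\eta Y+P. \tag{17}$$

Let $X'=X+\widetilde H+2P$ and $X^+=C+Q^+$. By hypothesis, $\widetilde H\succeq-Q/2-(XK+K^{\mathsf T}X)$. Using (17) with $Y=Q$, $Y=X$ and $Y=C$, in that order, we obtain

$$\begin{aligned}Q^+&\succeq\tfrac12Q-(QK+K^{\mathsf T}Q)+3P\succeq0,\\ X'&\succeq\tfrac12X-(XK+K^{\mathsf T}X)+2P\succeq\tfrac13X+P,\\ X^++\eta C&=X'+(CK+K^{\mathsf T}C+\eta C+P)\succeq X'.\end{aligned} \tag{18}$$

The second line of (18) gives

$$\begin{aligned}\|(\widetilde H+2P)U\|^2_{(X')^{-1}}&=\max_Y\left\{2\langle Y,\widetilde HU\rangle+4\langle Y,PU\rangle-\|Y\|_{X'}^2\right\}\\&\le\max_Y\left\{2\langle Y,\widetilde HU\rangle-\tfrac13\|Y\|_X^2\right\}+\max_Y\left\{4\langle Y,PU\rangle-\|Y\|_P^2\right\}\\&=3\operatorname{tr}(\widetilde HX^{-1}\widetilde HS)+4\langle S,P\rangle.\end{aligned}$$

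Hence, by (7), (12) and $S\preceq N$,

$$\phi(X')\le\phi(X)-\langle S,\widetilde H\rangle+3\sum\ell_{ij}H_{ij}^2+2\langle S,P\rangle.$$

Let $U^+=(X^+)^{-1}E$. Identity (7) at $X^+$ and the third line of (18) give

$$\phi(X^+)\le\phi(X^++\eta C)+\eta\|U^+\|_C^2\le\phi(X')+\eta\|U^+\|_C^2.$$

Combine these two bounds with $\operatorname{tr}Q^+=\operatorname{tr}Q+\operatorname{tr}\widetilde H+2\langle C,K\rangle+3\operatorname{tr}P$. Since $\langle I-S,\widetilde H\rangle=\langle\Phi,H\rangle$ and $3\operatorname{tr}P+2\langle S,P\rangle\le3\langle N,P\rangle$, the identities (16) yield

$$h(Q^+)\le h(Q)+q_\eta(H,J)+\eta\|U^+\|_C^2.$$

Finally, $\|U^+\|_C^2\le2\gamma+2\Delta(Q^+)$ by (10). □

## 4 Solution approach

We minimize the models by an accelerated gradient-projection (AGP) method of Nesterov's type, in the form given in [2, 19]. Let $g$ be convex with $L$-Lipschitz gradient, and let $\mathcal C$ be closed and convex. Starting from $x_0=z_0\in\mathcal C$ and $\theta_0=1$, the method computes

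$$y_k=(1-\theta_k)x_k+\theta_kz_k,\qquad z_{k+1}=\operatorname{Proj}_{\mathcal C}\left(z_k-\frac{\nabla g(y_k)}{\theta_kL}\right),\qquad x_{k+1}=(1-\theta_k)x_k+\theta_kz_{k+1},$$

and takes $\theta_{k+1}\in(0,1)$ with $(1-\theta_{k+1})/\theta_{k+1}^2=1/\theta_k^2$. Then $\theta_k\le2/(k+2)$. We need the standard estimate against an arbitrary feasible point, so we recall its proof.

**Lemma 3.** *For all $u\in\mathcal C$ and $k\ge1$, we have $g(x_k)\le g(u)+2L\|u-x_0\|_F^2/(k+1)^2$.*

*Proof.* Let $l\le g$ be the linearization of $g$ at $y_k$. The point $z_{k+1}$ minimizes the strongly convex function $l(z)+\frac{L\theta_k}2\|z-z_k\|_F^2$ over $\mathcal C$. Therefore

$$\begin{aligned}g(x_{k+1})&\le(1-\theta_k)l(x_k)+\theta_k\left(l(z_{k+1})+\tfrac{L\theta_k}2\|z_{k+1}-z_k\|_F^2\right)\\&\le(1-\theta_k)g(x_k)+\theta_kg(u)+\tfrac{L\theta_k^2}2\left(\|u-z_k\|_F^2-\|u-z_{k+1}\|_F^2\right).\end{aligned}$$

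Subtract $g(u)$, divide by $\theta_k^2$ and sum. This gives $g(x_k)-g(u)\le\frac L2\theta_{k-1}^2\|u-x_0\|_F^2$. □

Below, $g$ is always an entrywise separable quadratic on symmetric matrices, and $\mathcal C$ is a translate of the semidefinite cone. An AGP iteration then costs one eigendecomposition and $O(r^2)$ further flops.

### 4.1 Primal step

Let $\psi(D)=\min_Jq_\eta(D-J,J)$. This is a smoothing of $q$ by infimal convolution, in the spirit of [12]. The minimum is attained at

$$J(D)_{ij}=\frac{\Phi_{ij}-\Psi_{ij}+6\ell_{ij}D_{ij}}{6\ell_{ij}+3/(2\eta\ell_{ij})}.$$

The function $\psi$ is a separable convex quadratic, in which the $(i,j)$ term has leading coefficient

$$\left(\frac1{3\ell_{ij}}+\frac{4\eta\ell_{ij}}3\right)^{-1}\le\frac3{4\sqrt\eta}.$$

Thus $\nabla\psi$ is Lipschitz with constant $L=3/(2\sqrt\eta)$, regardless of the $\ell_{ij}$. This square root, together with the one gained by acceleration, produces the exponent $1/4$.

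**Proposition 4.** *Let $D$ be the result of $k=\lfloor3\eta^{-1/4}\rfloor$ AGP iterations for $\psi$ over $\mathcal D$, started at $0$ with $L=3/(2\sqrt\eta)$. Define $Q^+$ by (14) with $J=J(D)$ and $H=D-J$. Then*

$$(1-2\eta)\Delta(Q^+)\le\tfrac{15}{16}\Delta(Q)+2\eta\gamma.$$

*Proof.* Taking $J=0$ shows that $\psi\le q$. Apply Lemma 3 with $u=D^\circ$ and use Lemma 2:

$$q_\eta(H,J)=\psi(D)\le-\delta+\frac{\delta}{\sqrt\eta\,(k+1)^2}\le-\frac89\delta\le-\frac4{63}\Delta(Q)\le-\frac1{16}\Delta(Q).$$

The claim now follows from (15). □

### 4.2 Dual step

To use Proposition 2 we need a $Z\succeq0$ with small $\rho(Z)$. The relaxed model provides one at the same order of cost.

**Proposition 5.** *A matrix $Z\succeq0$ with $\rho(Z)\le2(\Delta(Q)+2\eta\gamma)$ can be found with one projection and at most $21\eta^{-1/4}$ AGP iterations.*

*Proof.* Let $(H,J)$ minimize the strongly convex function $q_\eta$ subject to $H+J\in\mathcal D$. At this point the two partial gradients coincide:

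$$Z^\circ_{ij}:=\Phi_{ij}+6\ell_{ij}H_{ij}=\Psi_{ij}+\frac{3J_{ij}}{2\eta\ell_{ij}}.$$

Moreover, $Z^\circ$ satisfies (13) with $D=H+J$. Substituting, and noting that the left side of (15) is nonnegative, we get

$$\rho(Z^\circ)+\sum\frac{\eta\ell_{ij}}3(Z^\circ_{ij}-\Psi_{ij})^2=-q_\eta(H,J)\le\Delta(Q)+2\eta\gamma.$$

Consequently the function

$$\chi(Z)=\rho(Z)+\frac13\sum\min\{\eta\ell_{ij},\sqrt\eta\}\,(Z_{ij}-\Psi_{ij})^2$$

has minimum at most $\Delta(Q)+2\eta\gamma$ over $Z\succeq0$. Since $\rho\le\chi$, it suffices to minimize $\chi$ within a factor 2.

Completing squares gives

$$\chi(Z)=\frac12\langle Z,\bar Q\rangle+\sum w_{ij}(Z_{ij}-\bar Z_{ij})^2+c,\qquad w_{ij}=\frac1{12\ell_{ij}}+\frac13\min\{\eta\ell_{ij},\sqrt\eta\},$$

with $\bar Z$ symmetric and $c\ge0$. The weights satisfy $\sqrt\eta/3\le w_{ij}\le1/4$. Let $\bar s$ be the least integer with $4^{-\bar s}\le\sqrt\eta/3$. For $1\le s\le\bar s$, obtain $\chi_s$ from this expression by replacing $w_{ij}$ with $\max\{w_{ij},4^{-s}\}$. Let $\chi_s^*$ be its minimum over the semidefinite cone. On that cone,

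$$\chi_{\bar s}=\chi,\qquad 0\le\chi_s\le\chi_{s-1}\le4\chi_s\quad(2\le s\le\bar s).$$

We construct $Z_s\succeq0$ with $\chi_s(Z_s)\le2\chi_s^*$. All weights of $\chi_1$ equal $1/4$, so $Z_1=[\bar Z-\bar Q]_+$ minimizes it exactly. Given $Z_{s-1}$, we have $\chi_s(Z_{s-1})\le2\chi_{s-1}^*\le8\chi_s^*$. By strong convexity, the squared distance from $Z_{s-1}$ to the minimizer of $\chi_s$ is at most $7\cdot4^s\chi_s^*$. By Lemma 3 with $L=1/2$, a run of $3\cdot2^s$ AGP iterations from $Z_{s-1}$ gives the required $Z_s$.

Since $4^{\bar s}<12/\sqrt\eta$, the total number of iterations is less than $6\cdot2^{\bar s}<21\eta^{-1/4}$. □

### 4.3 The method and its complexity

The following method needs no estimate of $\gamma$, $\upsilon$ or any condition number.

**Scaled gradient-projection (SGP) method:**

0. Choose $\epsilon\in(0,1]$. Set $Q=(EE^{\mathsf T}+C^2)^{1/2}-C$ and $\tau=1/2$.

1. If $\tau\le\epsilon/30$, go to Step 2. Otherwise form the relaxed model at $Q$ with $\eta=\tau/240$, and compute $Q^+$ as in Proposition 4. Replace $(Q,\tau)$ by $(Q^+,0.95\tau)$ and repeat Step 1.

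2. Form the relaxed model at $Q$ with $\eta=\epsilon/840$. Compute $Z$ as in Proposition 5, and then $V$ as in Proposition 2. Return $W=Q(C+Q)^{-1}E$ and $\Lambda=-\mu V$.

**Theorem 1.** *For every instance of (1) and every $\epsilon\in(0,1]$, the SGP method returns $W$ and $\Lambda$ with $\Lambda^{\mathsf T}\Lambda\preceq\mu^2I$ and*

$$0\le f(W)-\upsilon\le f(W)+d(\Lambda)\le\frac\epsilon2\|A(W_*-E)\|_F^2\le\epsilon\upsilon.$$

*It performs at most $2400\,\epsilon^{-1/4}$ AGP iterations, each requiring one symmetric $r\times r$ eigendecomposition and $O(r^2)$ further flops. Given $M$ and $E$, all other work takes $O(r^3\log(2/\epsilon)+mr^2)$ flops.*

*Proof.* We claim that $Q\succeq0$ and $\Delta(Q)\le\tau\gamma$ whenever Step 1 is entered. Initially this holds by Proposition 1. Suppose it holds before a pass. Then $Q^+\succeq0$ by Proposition 3. Since $2\eta=\tau/120\le1/240$, Proposition 4 gives

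$$\Delta(Q^+)\le\frac{240}{239}\left(\frac{15}{16}+\frac1{120}\right)\tau\gamma=\frac{227}{239}\tau\gamma\le0.95\,\tau\gamma.$$

This proves the claim. Hence $\Delta(Q)\le\epsilon\gamma/30$ in Step 2. By (10) and Propositions 2 and 5, $V$ is a contraction and

$$F(W)-G(V)\le h(Q)-G(V)\le28\left(\frac1{30}+\frac1{420}\right)\epsilon\gamma=\epsilon\gamma. \tag{19}$$

The asserted inequalities follow from (5), (6) and (10).

Step 1 makes at most $\lceil20\ln(15/\epsilon)\rceil$ passes. Their values of $\eta$ decrease geometrically with ratio $0.95$ and all exceed $\epsilon/7200$. Since $1-0.95^{1/4}\ge1/80$, the number of AGP iterations in Steps 1 and 2 is at most

$$\left(3\cdot80\cdot7200^{1/4}+21\cdot840^{1/4}\right)\epsilon^{-1/4}<2400\,\epsilon^{-1/4}.$$

Apart from these iterations, Step 0 and each pass of Step 1 take $O(r^3)$ flops, and Step 2 takes $O(r^3+r^2\log(2/\epsilon))$. The reduction to $m\le r$ accounts for the term $O(mr^2)$. □

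Taking $\epsilon=(2400/k)^4$ for $k\ge2400$ gives (4).

## 5 Problem reduction when there are few tasks

An SGP iteration costs $O(r^3)$ flops, whereas an iteration in [17] costs $O(mr^2)$. The difference matters in multi-task learning, where often $m\ll r$. We show that, for a prescribed relative error, $r$ can be replaced by $O(m\log^2(2r/\epsilon))$. By (8), $U_*$ solves a Sylvester equation with right side $E$. We use the known principle that solutions of such equations can be approximated through scalar approximations of the resolvent [4, 5, 16].

After an orthogonal change of coordinates given by an SVD of $A$, we have $C=\operatorname{Diag}(c_1,\dots,c_r)$. Let $e_i$ be the rows of $E$. Assume $E\ne0$, since otherwise $W_*=0$. Then

$$\bar F:=\sum_i\min\left\{2\|e_i\|,\ \|e_i\|^2/c_i\right\}\qquad\text{satisfies}\qquad F_*\le\bar F\le4rF_*. \tag{20}$$

For the first inequality, take each row $w_i$ of $W$ to be $e_i$ or $0$. For the second, note that $F(W)\ge\|w_i-e_i\|^2/c_i+2\|w_i\|$ for each $i$, and that one of $\|w_i\|$ and $\|w_i-e_i\|$ is at least $\|e_i\|/2$.

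For $\epsilon\in(0,1]$, let $t=\lceil\log_2(10r^2/\epsilon)\rceil$ and $\lambda_i=\bar F/c_i$. Divide the row indices into the groups

$$I_0=\{i\mid\lambda_i\le1\},\qquad I_s=\{i\mid2^{s-1}<\lambda_i\le2^s\}\ \ (1\le s\le t),\qquad I_\infty=\{i\mid\lambda_i>2^t\}.$$

Let $Y_{[s]}$ denote $Y$ with its rows outside $I_s$ set to zero. Let $\mathcal V$ be the span of the columns of $E_{[\infty]}$ and of $C^{-k}E_{[s]}$ for $0\le k,s\le t$. Its dimension is at most $m(t+2)^2$.

**Proposition 6.** *Some $W$ with all columns in $\mathcal V$ satisfies $F(W)\le(1+\epsilon)F_*$.*

*Proof.* Let $\Pi$ be the orthogonal projector onto $\mathcal V$. It is block diagonal with respect to the groups, and it fixes each $E_{[s]}$.

Let $v$ be an eigenvector of $(W_*^{\mathsf T}W_*)^{1/2}$ with eigenvalue $a\bar F$. Since $\|W_*\|_*\le F_*/2$, we have $0\le a\le1/2$. By (8),

$$(W_*v)_i=\frac{a\lambda_i}{1+a\lambda_i}(Ev)_i.$$

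Fix $s\le t$. Let $\bar\lambda$ be the midpoint of $[0,1]$ if $s=0$, and of $[2^{s-1},2^s]$ otherwise. On that interval, $u(\lambda)=a(\bar\lambda-\lambda)/(1+a\bar\lambda)$ satisfies $|u(\lambda)|\le1/3$. Moreover,

$$\frac{a\lambda}{1+a\lambda}\big(1-u(\lambda)^t\big)=\frac{a\lambda}{1+a\bar\lambda}\sum_{k=0}^{t-1}u(\lambda)^k$$

is a polynomial of degree at most $t$. Hence $(W_*)_{[s]}v$ lies within $3^{-t}\|(W_*)_{[s]}v\|$ of $\mathcal V$. Summing squares over an orthonormal eigenbasis gives

$$\|(I-\Pi)(W_*)_{[s]}\|_F\le3^{-t}\|(W_*)_{[s]}\|_F. \tag{21}$$

Let $R=CU_*=E-W_*$ and $R'=R-R_{[\infty]}$, and take

$$W=\Pi(W_*+R_{[\infty]})=E-\Pi R'.$$

Since $U_*$ is a contraction, each row of $R_{[\infty]}$ has norm at most $2^{-t}\bar F$. By (20),

$$2\|W\|_*\le2\|W_*\|_*+8r^22^{-t}F_*.$$

Next, $(I-\Pi)R_{[s]}=-(I-\Pi)(W_*)_{[s]}$, and $1/c_i\le2^t/\bar F$ outside $I_\infty$. By (21) and $\|W_*\|_F\le F_*/2$,

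$$\|(I-\Pi)R'\|_{C^{-1}}^2\le\frac{2^t}{\bar F}\,9^{-t}\|W_*\|_F^2\le4^{-t-1}F_*.$$

Since $\|R'\|_{C^{-1}}^2\le\gamma\le F_*$, it follows that

$$\|W-E\|_{C^{-1}}^2\le\left(\sqrt\gamma+2^{-t-1}\sqrt{F_*}\right)^2\le\gamma+2^{1-t}F_*.$$

Adding the two estimates gives $F(W)\le F_*+(8r^2+2)2^{-t}F_*\le(1+\epsilon)F_*$. □

**Corollary 1.** *Suppose that $E$ and the diagonal matrix $C$ are given in the above coordinates. Let $\epsilon\in(0,1]$ and $\nu=\log(2r/\epsilon)$. A matrix $W$ with $f(W)\le(1+\epsilon)\upsilon$ can be computed in*

$$O\!\left(rm^2\nu^2+\min\{r,m\nu^2\}^3\,\epsilon^{-1/4}\right)\ \text{flops}.$$

*Proof.* Construct $\mathcal V$ for accuracy $\epsilon/3$. Working group by group, compute an orthonormal basis matrix $\Omega$ of $\mathcal V$, together with $\Omega^{\mathsf T}C^{-1}\Omega$ and $\Omega^{\mathsf T}E$. This takes $O(rm^2\nu^2)$ flops.

Since $E=\Omega\Omega^{\mathsf T}E$, the function $W'\mapsto F(\Omega W')$ has the same form as $F$, with data $(\Omega^{\mathsf T}C^{-1}\Omega)^{-1}$ and $\Omega^{\mathsf T}E$. Apply the SGP method to it with accuracy $\epsilon/3$, and return $W=\Omega W'$. By (19) and Proposition 6,

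$$F(W)\le(1+\epsilon/3)^2F_*\le(1+\epsilon)F_*.$$

The accuracy claim follows from (6), and the cost from Theorem 1. □

The SVD of $A$ does not depend on $\mu$, so it is needed only once when $\mu$ is chosen by searching over many values.

## 6 Conclusions

We have shown that (1) and its reduced dual can be solved to relative accuracy $\epsilon$ with $O(\epsilon^{-1/4})$ matrix decompositions, uniformly over all data. This replaces the rate $1/k^2$ in (3) by $1/k^4$ and removes its dependence on the spectrum of $A$ and on the dimensions.

Our results are worst-case bounds in exact arithmetic. The constants have not been optimized, and we have not tested the method numerically. Existing methods can still be faster when $A$ is well conditioned and $\epsilon$ is very small, or when a starting point close to $W_*$ is known. We do not know whether the exponent $1/4$ can be lowered.
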